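\documentclass[a4paper,10pt]{article}
\usepackage[english]{babel}
\usepackage{a4}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\DD}{\mathbb{D}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\dft}{def}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\begin{document}
\begin{center}
\Large Cooperation And Phase Transitions\\ In Hierarchical Games On Lattices
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{0.5cm}

\begin{abstract}
In the hierarchical games of Kraus and Lentner, deciding players steer the players of a given game through a network of noisy majority votes and divide the profits by the Shapley value. We study translation-invariant hierarchies of finite range, with layers $\Z^d$ and the $\tanh$ voting rule.

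For reciprocal weights we prove that depth forces cooperation. In every two-move game in which cooperation raises the total payoff, all Nash equilibria asymptotically produce as much cooperation as the deciders are able to order. Below the critical coupling this holds at all positions and for any number of deciders. For a bounded number of deciders it holds at almost all positions above the critical coupling, and for nearest-neighbour weights on $\Z^2$ also at the critical coupling itself.

Defection can survive along interfaces, for nearest-neighbour weights with $d\geq3$, and at all positions, for certain non-reciprocal weights with $d=2$. In both cases the Nash equilibrium has a phase transition, and it is strong dependence that destroys cooperation.
\end{abstract}

\tableofcontents

\section{Introduction}
Statistical physics has been used for some thirty years to solve games played by many agents, see \cite{CMZ}. Kraus and Lentner \cite{KL} gave the agents a different role and placed them between the players and the game. Deciding players, such as major shareholders, send orders down a hierarchy of noisy votes. The executive players at the bottom play a game $G$, and their profits are divided among the deciders by the Shapley value. This defines a new game $\Gamma$. The thesis of \cite{KL} is that such interdependence forces cooperation. It is supported there by a prisoner's dilemma with two deciders and a hierarchy made of chains. The authors predict a proper phase transition for two-dimensional hierarchies, and they ask what can be said about $\Gamma$ when the correlators are not known.\\

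In this article we examine the thesis for hierarchies whose layers are copies of $\Z^d$, with translation-invariant weights of finite range and coupling strength $\beta$. Let $G$ be any \emph{social dilemma}, that is, a two-move game in which each player raises the total payoff by cooperating. If the weights are reciprocal, then all Nash equilibria of $\Gamma$ become fully cooperative as the depth grows (theorem \ref{main}). This holds
\begin{itemize}
\item for $\beta<\beta_c$ at all positions of the executives, with any number of deciders;
\item for $\beta>\beta_c$ at almost all positions, with boundedly many deciders;
\item for $\beta=\beta_c$ in the same sense as for $\beta>\beta_c$, if $d=2$ and the weights are nearest-neighbour.
\end{itemize}
The top layer may be divided among the deciders in any way. Neither reciprocity nor the word ``almost'' can be dropped in general (theorem \ref{defect}).

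The reason for cooperation is that nearby executives end up with the same Shapley vector. It is well known that fully diversified shareholders want their firms to maximize joint profit \cite{HL}. Here diversification is not assumed, but has to be produced by the hierarchy. The difficulty is that the Shapley value is a ratio. Its denominator $m_t$, the effect of a unanimous order at depth $t$, tends to zero in the first and third case above. Convergence of the voting process to equilibrium is then of no help. We need errors that are small compared with $m_t$, uniformly over all initial configurations.

The survival of an order on a grid has been studied as a broadcasting problem \cite{MMP}, whereas we need to know to whom the surviving influence belongs. Hutchcroft, Rospuskova and Tamuz \cite{HRT} also compare Shapley vectors of agents in a network in total variation. They use a different coalition function, built from variances, and deduce closeness of the vectors from closeness of the actions in $L^2$. In our setting the actions are not close.\\

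In section 2 we define the game. In section 3 we treat weak influence, for arbitrary weights. We follow the executive's move upwards as a random Boolean function, as in Gray's duality \cite{Gray} and in the update supports of \cite{LS}. A coarse-graining in the spirit of Ornstein--Zernike theory \cite{CIV} shows that a surviving order passes through many single agents. For related ratio limit theorems see \cite{FKM}.\\

In section 4 we use the classical fact that reciprocal voting is a reversible dynamics for an Ising model \cite{LMS}. This model has one dimension less than the hierarchy. For $\beta>\beta_c$ we combine the free energy method of Holley and Stroock \cite{Hol,HS} with known classifications of Gibbs measures. The critical point needs a further argument. There we multiply a gradient bound of order $1/n$ by a total variation bound of order $m_t\,n/\log n$, and the logarithm decides.\\

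In section 5 we deduce the Nash equilibria and work out the prisoner's dilemma. The simplest two-dimensional hierarchy has no phase transition. Transitions do occur in higher dimension, and those we find lead from cooperation to defection as $\beta$ grows.

\section{Definition Of The Game On A Lattice}

We write $|x|$ for the maximum norm and $\|\cdot\|$ for the total variation distance. Constants $C,c>0$ may change from line to line. They may depend on the hierarchy, on $G$ and on the relative placement of the executives, but not on the position, the top configuration or the deciders.

\begin{definition}[Lattice Hierarchy]
Fix a finite set $N$ generating $\Z^d$, weights $f_y>0$ for $y\in N$ with sum $1$, and $\beta>0$. Put $r=\max_{y\in N}|y|$. The vertices of the hierarchy are the pairs $(x,t)$ with $x\in\Z^d$ and \emph{depth} $t\geq0$. Given a top configuration $\sigma_0=\eta\in\{\pm1\}^{\Z^d}$, the other vertices vote by
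\begin{equation}\label{vote}
\sigma_t(x)=\sign\Big(\xi_{x,t}+\beta\sum_{y\in N}f_y\,\sigma_{t-1}(x+y)\Big),
\end{equation}
where the $\xi_{x,t}$ are independent and $\PP(\xi_{x,t}>-h)=\frac12(1+\tanh h)$. We set
\[ a_t(x;\eta)=\E[\sigma_t(x)\mid\sigma_0=\eta],\qquad m_t=a_t(x;+1)>0. \]
The hierarchy is \emph{reciprocal} if $N=-N$ and $f_y=f_{-y}$. It is \emph{nearest-neighbour} if $N$ consists of the $2d$ unit vectors with equal weights, and we then write $J=\beta/(2d)$.
\end{definition}

This is the single vote of \cite{KL} in its $\tanh$ form, with the free float absorbed into $\beta$. Let $\LL$ be the group generated by $N-N$. Two vertices of equal depth belong to the same connected component exactly when they differ by an element of $\LL$.

\begin{definition}[Hierarchical Game \cite{KL}]
Let $G$ be a game with players $i=1,\dots,n$, moves $s_i\in\{\pm1\}$ and payoffs $u_i$, and fix distinct $x_1,\dots,x_n\in\LL$. An \emph{ownership} is a partition $(V_\lambda)_{\lambda\in\Lambda}$ of the top layer among finitely many \emph{deciders}. For $K\subset\Lambda$ let $\eta_K$ be $+1$ on $\bigcup_{\lambda\in K}V_\lambda$ and $-1$ elsewhere.

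In the game $\Gamma(x,t)$ at \emph{position} $(x,t)$, $t\geq1$, executive $i$ is the vertex $(x+x_i,t)$. Each decider chooses an order $\pm1$ for each executive. If $K_i$ is the set of deciders ordering $+1$ to $i$, then $s_i=\sigma_t(x+x_i)$ for $\sigma_0=\eta_{K_i}$, with independent votes for different $i$. The payoff of $\lambda$ is
\[ \nu_\lambda=\sum_{i}\phi^{(i)}_\lambda\,\E u_i(s), \]
where $\phi^{(i)}$ is the Shapley value of the coalition function
\[ z_i(K)=\frac{a_t(x+x_i;\eta_K)+m_t}{2m_t}. \]
That is, $\phi^{(i)}_\lambda$ is the expected increase of $z_i$ caused by $\lambda$ when the deciders join in uniformly random order. The \emph{discrepancy} is
$\Delta(x,t)=\max_{i,j}\sum_\lambda|\phi^{(i)}_\lambda-\phi^{(j)}_\lambda|$.
\end{definition}

\begin{definition}[Deficit]
We call $G$ a \emph{social dilemma} if $W=\sum_iu_i$ is strictly increasing in each $s_i$, and we call the move $+1$ \emph{cooperation}. The \emph{deficit} of $\Gamma(x,t)$ is
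\[ \dft(x,t)=\max\ \frac12\Big(1-\frac{\E s_i}{m_t}\Big)\in[0,1], \]
where the maximum runs over all $i$ and all pure or mixed Nash equilibria.
\end{definition}

No orders can achieve more than $\E s_i=m_t$, so the deficit measures cooperation on the scale of what the deciders control. The loss of total payoff in any equilibrium, divided by the difference between the best and the worst attainable total payoff, is at most $C\dft(x,t)$.

For fixed noise, the move of executive $i$ is an increasing Boolean function $F_i$ of finitely many top spins. We call such a function $F$ \emph{alive} if it is not constant, and we write $S(F)$ for the set of spins on which it depends.

\begin{lemma}\label{simple}
\begin{enumerate}
\item[(i)] $\PP(F_i\text{ alive})=m_t$, and $\phi^{(i)}$ is the conditional expectation, given that $F_i$ is alive, of the Shapley value of the simple game $K\mapsto 1\{F_i(\eta_K)=1\}$.
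\item[(ii)] If $\phi^{(i)}_\lambda>0$, then $\E s_i$ is strictly increasing in the order of $\lambda$ to $i$, whatever the other orders are. Otherwise it does not depend on this order.
\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry $2m_t=\E[F_i(+1)-F_i(-1)]=2\PP(F_i\text{ alive})$. In the same way $a_t(x+x_i;\eta_K)+m_t=2\PP(F_i\text{ alive},\,F_i(\eta_K)=1)$. Now (i) follows from the linearity of the Shapley value.

If $\phi^{(i)}_\lambda>0$, then $\lambda$ owns an ancestor of $i$. Run the votes for both orders of $\lambda$ with the same noise. The two runs are ordered. Since the noise has a positive density, a disagreement passes along any given edge with positive probability, and so it can reach $i$. If $\phi^{(i)}_\lambda=0$, all marginal contributions of $\lambda$ vanish, because they are nonnegative.
\end{proof}

\section{Hierarchies With Weak Influence}

In this section the weights need not be reciprocal.

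\subsection{The Backward Chain}
For fixed noise, a single vote is constantly $+1$, constantly $-1$, or alive. Let $\varepsilon>0$ be the smallest of these three probabilities. The map from one layer to the next has the law of a composition $\Theta\Psi$ of two independent maps with independent coordinates. Each coordinate of $\Psi$ is a vote conditioned to be alive. Each coordinate of $\Theta$ overwrites its spin by $+1$, overwrites it by $-1$, or keeps it, with the three probabilities above.

Let $\pi_u$ be the projection $\sigma\mapsto\sigma(u)$. Using independent copies of $\Psi$ and $\Theta$, define a Markov chain of increasing Boolean functions by
\[ Y_0=\pi_x,\qquad Y_{j+1}=Y_j\Psi_j\Theta_{j+1}. \]
The map $\Psi$ fixes the two constant configurations, so $Y\Psi$ is alive exactly when $Y$ is. Hence the function $F$ of the vertex $(x,k+1)$, conditioned to be alive, has the law of $Y_k\Psi_k$ under
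\[ \PP_k=\PP(\,\cdot\mid Y_k\text{ alive}). \]
Moreover $q_k:=\PP(Y_k\text{ alive})=m_{k+1}/m_1$, which is nonincreasing in $k$. We call $j$ a \emph{cut} if $Y_j$ is a projection. The chain has the following properties.
\begin{enumerate}
\item[(B1)] Started from $Y$, it is alive after $k$ steps with probability at most $|S(Y)|\,q_k$. Indeed, one of the coordinates in $S(Y)$ must stay alive.
\item[(B2)] If $Y$ is alive and $|S(Y)|\leq M$, the next time is a cut with probability at least $\varepsilon^{M|N|}$. Indeed, $Y\Psi$ is alive and has at most $M|N|$ variables, and suitable values of all but one of them turn it into a projection.
\item[(B3)] From $\pi_u$ it moves to each $\pi_{u+y}$, $y\in N$, with positive probability, because a vote depends on any given predecessor with positive probability.
\end{enumerate}
By (B2) we have $q_{k+1}\geq\varepsilon^{|N|}q_k$. So in every hierarchy
\begin{equation}\label{ratio}
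m_t\leq m_{t-1}\leq Cm_t .
\end{equation}
We say that the influence is \emph{weak} if $\liminf_{t\to\infty}t^dm_t=0$.

\begin{lemma}[Many Cuts]\label{cuts}
Suppose the influence is weak. With $\PP_k$-probability at least $1-Ce^{-ck}$, there are at least $ck$ times $j<k$ such that $j$ and $j+1$ are both cuts.
\end{lemma}
\begin{proof}
By (B1), $q_{h+k}\leq(2rh+1)^dq_hq_k$. Iterating gives
\[ \limsup_{k\to\infty}\frac{\log q_k}{k}\leq\frac{\log\big((2rh+1)^dq_h\big)}{h}\qquad\text{for every }h. \]
Hence $q_k=e^{-\rho k+o(k)}$ for some $\rho$, which is finite by \eqref{ratio} and positive because the influence is weak. Put $R=rh$ and $M=(6R+1)^d$, and fix $h\geq2$ so large that
\[ 4Mq_h\leq e^{-5\rho h/6}. \]

Write $Y_{(j+1)h}=Y_{jh}X_j$, where $X_j$ is the composition of the maps of $h$ consecutive steps. Call $(u,j)$ \emph{open} if $\pi_uX_j$ is alive. This has probability $q_h$, and it depends only on the noise of block $j$ within distance $R$ of $u$. Let $O_j$ be the set of $u\in S(Y_{jh})$ with $(u,j)$ open, and choose a maximal subset $A_j\subset O_j$ with pairwise distances greater than $2R$. Every point of $S(Y_{(j+1)h})$ is within distance $R$ of $O_j$, hence within $3R$ of $A_j$.

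Let $\ell=\lfloor k/h\rfloor$. If $Y_k$ is alive, then $A_0,\dots,A_{\ell-1}$ are nonempty. Suppose that fewer than $\ell/2$ of them are singletons. Joining each point of $A_{j+1}$ to a point of $A_j$ within distance $3R$ gives a tree with root $(x,0)$ and at least $3\ell/2$ vertices. It contains a rooted subtree with exactly $v=\lceil3\ell/2\rceil$ vertices. There are at most $4^v$ shapes and $M^v$ choices of displacements for such a subtree, and by the separation its vertices are open independently. So this event has probability at most
\[ (4Mq_h)^v\leq Ce^{-5\rho k/4}\leq Ce^{-\rho k/8}q_k . \]
Thus, with $\PP_k$-probability at least $1-Ce^{-ck}$, at least $\ell/2-1$ of the times $s=h,2h,\dots,(\ell-1)h$ satisfy $|S(Y_s)|\leq M$.

Condition on the history up to such a time $s$. By (B1) and (B2), the $\PP_k$-probability that $s+1$ and $s+2$ are both cuts is at least
\[ \frac{\varepsilon^{(M+1)|N|}\,q_{k-s-2}}{M\,q_{k-s}}\geq\frac{\varepsilon^{(M+1)|N|}}{M}. \]
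Each of these trials is decided before the next one starts. Comparison with a binomial variable finishes the proof.
\end{proof}

\subsection{The Shapley Vectors Merge}

\begin{theorem}\label{weak}
Suppose the influence is weak. Then $\Delta(x,t)\leq Ct^{-1/2}$ for all positions and all ownerships. Moreover $\PP(|S(F_i)|>M\mid F_i\text{ alive})\to0$ as $M\to\infty$, uniformly in the position.
\end{theorem}
\begin{proof}
Let $k=t-1$. Under $\PP_k$, condition on the set of all cuts $0=\tau_0<\dots<\tau_l\leq k$, and write $Y_{\tau_j}=\pi_{w_j}$. By the Markov property and translation invariance, the increments $w_j-w_{j-1}$ and the function $F=Y_k\Psi_k$ recentred at $w_l$ are independent. Their laws, and the law of the set of cuts, do not depend on the starting point. The increments with $\tau_j-\tau_{j-1}=1$ have a common law $p$, which charges every point of $N$ by (B3).

For $y,y'\in N$, write $p$ as a mixture of the uniform law on $\{y,y'\}$ and another law. A binomial variable with parameters $(j,\frac12)$ is at distance $O(j^{-1/2})$ from its shift by one. Therefore $p^{*j}$ is at distance $O(j^{-1/2})$ from its shift by $y-y'$. By lemma \ref{cuts}, moving the starting point by $y-y'$ changes the $\PP_k$-law of $F$ by at most $Ct^{-1/2}$. Each $x_i-x_j$ is a sum of such differences. The Shapley value of an increasing simple game is a probability vector, so lemma \ref{simple}(i) gives the bound on $\Delta$.

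Let $b_j$ be the probability that $Y_j$ is alive and none of $1,\dots,j$ is a cut. Lemma \ref{cuts} gives $b_j\leq Ce^{-cj}q_j$. Since $\PP(k-j\text{ is a cut})\,q_j\leq q_k$, we obtain
\[ \PP_k(\tau_l=k-j)=\frac{\PP(k-j\text{ is a cut})\,b_j}{q_k}\leq\frac{b_j}{q_j}\leq Ce^{-cj}. \]
On this event $|S(F)|\leq(2r(j+1)+1)^d$, which proves the second claim.
\end{proof}

\section{Reciprocal Hierarchies Are Ising Dynamics}

In this section the hierarchy is reciprocal. Consider the Ising model on $\DD=\Z^d\times\Z/2\Z$ with coupling $\beta f_y$ between $(x,0)$ and $(x+y,1)$. Let $\omega_t$ be the configuration with $\sigma_t$ on the sheet $t\bmod2$ and $\sigma_{t-1}$ on the other sheet, where $\sigma_{-1}$ is arbitrary. Given one sheet, the Ising spins on the other sheet are independent with the law \eqref{vote}. So $\omega_{t+1}$ arises from $\omega_t$ by resampling one sheet from its conditional Gibbs law. We call this sheet \emph{active} at time $t$ and the other one \emph{passive}. The dynamics is monotone and preserves every Gibbs measure.

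The graph $\DD$ consists of one or two copies of a connected Cayley graph of an abelian group. In the nearest-neighbour case it consists of two copies of $\Z^d$, and within one copy the sheets are the even and the odd sites. Let $B_k$ be the set of sites with $|x|\leq k$, and let $o$ be the origin. Let $\gamma^\zeta_B$ be the Gibbs measure in $B$ with boundary condition $\zeta$, and let $\gamma_B$ be the kernel that resamples $B$. The spontaneous magnetization is $m^*=\lim_k\gamma^+_{B_k}[\omega(o)]$, and $\beta_c=\sup\{\beta:m^*=0\}$. For standard facts on the Ising model we refer to \cite{FV}.

The quantity to be estimated is
\[ g_y(x,t)=\frac{|a_t(x+y;\eta)-a_t(x;\eta)|}{m_t}\leq2,\qquad y\in\LL. \]
We write $\Av_T$ for the average over the positions with $|x|\leq T$ and $1\leq t\leq T$.

\subsection{Unanimous Orders And Local Equilibrium}

\begin{lemma}\label{mt}
We have $m_t\geq\gamma^+_{B_{rt}}[\omega(o)]$ and $m_t\downarrow m^*$. For $\beta<\beta_c$ the influence is weak.
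\end{lemma}
\begin{proof}
Freeze the spins outside $B_k$ at $+1$. The frozen dynamics preserves $\gamma^+_{B_k}$ and converges to it. Started from $+1$, it dominates the free dynamics, so $\lim m_t\leq m^*$. For $k=rt$ the vote at $(0,t)$ does not notice the freezing. Starting from $\gamma^+_{B_k}$ instead of $+1$ therefore gives the lower bound.

For the last claim we follow Martinelli and Olivieri \cite{MO}. For $\beta<\beta_c$ one has $\gamma^+_{B_k}[\omega(o)]\leq Ce^{-ck}$, see \cite{ABF,DRT}. Run $\omega^+$ from $+1$ and $\omega$ from the unique Gibbs measure $\mu$, with the same noise. For even $t$ we have $m_{2t}=\E[\omega^+_{2t}(o)-\omega_{2t}(o)]$.

By \eqref{ratio}, the two chains differ somewhere in $B_k$ at time $t$ with probability at most $Ck^dm_t$. In that case the conditional expectation of the difference is at most $2m_t$. If they agree, the difference is at most that of the two chains started at time $t$ from $\omega_t$ with the outside frozen at $+1$ and at $-1$. This last difference is always nonnegative. Its mean is at most $2\gamma^+_{B_k}[\omega(o)]$, because $\mu$ lies between $\gamma^-_{B_k}$ and $\gamma^+_{B_k}$ on $B_k$. Hence
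\[ m_{2t}\leq Ck^dm_t^2+Ce^{-ck}. \]
Take for $k$ a large multiple of $\log(1/m_t)$. Since $m_t\to0$, we get $m_{2t}\leq m_t^{3/2}$ for all large even $t$. So $t^dm_t\to0$ along a sequence $t=2^jt_0$.
\end{proof}

Write $H$ for relative entropy. Let $D_k(x,t)$ be the conditional relative entropy of the active spins of $\omega_t$ in $x+B_k$, given the passive spins in $x+B_{k+r}$, with respect to their conditional Gibbs law. Let $\alpha$ be the law of $\omega_t$ on $x+B_{k+r}$, and put
\[ \epsilon_k(x,t)=\|\alpha-\alpha\gamma_{x+B_k}\|. \]
These definitions and the next lemma apply both to $\DD$ and to a single component.

\begin{lemma}[Local Equilibrium]\label{local}
For every $k$ and all $\eta$,
\[ \epsilon_k\leq C_k\sqrt{D_{k+r}}\qquad\text{and}\qquad\Av_T\epsilon_k\leq C_kT^{-1/2}. \]
\end{lemma}
\begin{proof}
Let $\alpha'$ be the law of $\omega_{t+1}$ on $x+B_{k+r}$. Pinsker's inequality gives $\|\alpha-\alpha'\|\leq\sqrt{D_{k+r}}$. For $u\in x+B_k$, resampling the spin $u$ preserves $\alpha$ if $u$ is passive and $\alpha'$ if $u$ is active. So $\|\alpha-\alpha\gamma_{\{u\}}\|\leq2\sqrt{D_{k+r}}$ for all these $u$. A signed measure preserved by all these $\gamma_{\{u\}}$ is preserved by $\gamma_{x+B_k}$. As we are in finite dimension, this implies $\epsilon_k\leq C_k\sum_u\|\alpha-\alpha\gamma_{\{u\}}\|$, and the first claim follows.

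For the second claim it suffices to show $\Av_TD_k\leq C_k/T$ for all $k$ and $T\geq k+r$. Influence travels at speed at most $r$, so we may replace $\Z^d$ by a torus of side $2(r+2)T+1$. Let $H_t\in[0,CT^d]$ be the relative entropy of $\omega_t$ with respect to the Ising measure on the torus. By the chain rule, $H_t-H_{t+1}$ is the conditional relative entropy of the whole active sheet given the passive sheet.

The reference law here is a product. So this entropy is at least the sum of the corresponding entropies of any family of disjoint boxes. By convexity each of these only decreases when distant passive spins are dropped from the condition. The boxes $x+B_k$ with $|x|\leq T$ split into $(2k+1)^d$ families of disjoint boxes, and so
\[ \sum_{t=1}^T\sum_{|x|\leq T}D_k(x,t)\leq(2k+1)^d\sum_{t=1}^T(H_t-H_{t+1})\leq C_kT^d.\qedhere \]
\end{proof}

\subsection{The Ordered Phase}

\begin{theorem}\label{ordered}
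Let $\beta>\beta_c$ and $y\in\LL$. Then $\sup_\eta\Av_Tg_y\to0$ as $T\to\infty$. For the nearest-neighbour hierarchy with $d=2$ we even have $\sup_{\eta,x}\frac1T\sum_{t=1}^Tg_y(x,t)\to0$.
\end{theorem}
\begin{proof}
We use Raoufi's theorem \cite{Rao}: for invariant ferromagnetic couplings on a connected amenable Cayley graph, every invariant Gibbs measure is a mixture of the plus and minus states $\mu^\pm$. It implies that
\[ \delta_k:=\max_\zeta\frac1{|B_k|}\sum_{u\in B_k}\big|\gamma^\zeta_{B_k}[\omega(u+y)-\omega(u)]\big|\longrightarrow0 . \]
Indeed, recentre a maximizing measure at a uniformly random site of $B_k$ and restrict it to the component of $o$. Any subsequential limit in law is a random Gibbs measure with invariant law. Its mean is a mixture of $\mu^\pm$. By uniqueness of the extremal decomposition, the random measure is itself almost surely such a mixture. It therefore gives $\omega(o+y)-\omega(o)$ mean zero.

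Averaging first over a box of radius $k$ changes $\Av_Tg_y$ by $O(k/T)$. Since $m_t\geq m^*>0$, lemma \ref{local} gives
\[ \Av_Tg_y\leq C(\delta_k+1/k)+C_kT^{-1/2}. \]
Let $T\to\infty$ and then $k\to\infty$.

For the second claim we work in one component $\Z^2$ and take $x=0$. All Gibbs measures on $\Z^2$ are translation invariant \cite{Aiz,Hig}. By compactness, $\max_\zeta|\gamma^\zeta_{B_k}[\omega(y)-\omega(0)]|\to0$. By lemma \ref{local} it thus suffices to show that $\frac1T\sum_{t\leq T}D_k(0,t)\to0$ for every $k$, uniformly in $\eta$. We adapt the argument of Holley and Stroock \cite{HS}.

Fix $t$, abbreviate $D_k=D_k(0,t)$, and let $\alpha$ now be the law of $\omega_t$. Let $\Phi(\alpha)\in[0,Ck^2]$ be the relative entropy of its marginal on $B_k$ with respect to the Ising measure $\mu_k$ on $B_k$ with free boundary. Let $A$ be the active spins in $B_{k-1}$, let $Z$ be those in $B_k\setminus B_{k-1}$, and let $P$ be the passive spins in $B_{k+1}$. Resample first $Z$, obtaining $\alpha''$, and then $A$, obtaining $\alpha'$. On $B_k$ the measure $\alpha'$ is the law of $\omega_{t+1}$. The chain rule and convexity give
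\[ \Phi(\alpha'')-\Phi(\alpha')\geq D_{k-1}. \]
They also show that under $\alpha$ the conditional relative entropy of $Z$ given $(A,P)$ is at most $D_k-D_{k-1}$.

Let $\psi=\log(\alpha''/\mu_k)$, formed with the marginals on $B_k$. Then $\Phi(\alpha'')=\alpha''[\psi]$ and $\Phi(\alpha)\geq\alpha[\psi]$. Under $\alpha''$ and given $(A,P)$, the spins $Z$ are independent with probabilities bounded away from $0$ and $1$. In particular, flipping one of them changes $\psi$ by at most $C$. Marton's inequality \cite{Mar} says that a law at relative entropy $H$ from a product law on $j$ coordinates can be coupled to it with mean Hamming distance at most $\sqrt{jH/2}$. Applying it given $(A,P)$, with $j\leq8k$, we find
\[ D_{k-1}\leq\Phi(\alpha)-\Phi(\alpha')+C\min\Big\{k,\sqrt{k(D_k-D_{k-1})}\Big\}. \]

Average this over $t\leq T$, so that the terms $\Phi$ telescope. Given any sequence of pairs $(T,\eta)$ with $T\to\infty$, pass to a subsequence along which the average of each $D_k$ has a limit $d_k$. By concavity, $d_{k-1}\leq Ck$ and $d_k\geq d_{k-1}+d_{k-1}^2/(C^2k)$. If some $d_k$ were positive, then for all larger $k$
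\[ \frac1{d_{k-1}}-\frac1{d_k}\geq\frac1{C^2k+d_{k-1}}\geq\frac ck . \]
The left side is summable and the right side is not. So all $d_k$ vanish.
\end{proof}

\subsection{The Critical Point}

Now let the hierarchy be nearest-neighbour with $d=2$ and $\beta=\beta_c$. We work in one component $\Z^2$, and $\mu$ denotes its unique Gibbs measure. For an edge $e=uv$ we put $\nabla_e=\omega(v)-\omega(u)$, and $\Av_{e\subset B_n}$ is the average over the edges of $B_n$. In this subsection $n\geq2$ denotes a length. We use the following known facts.
\begin{enumerate}
\item[(C1)] $\gamma^+_{B_n}[\omega(0)]\geq cn^{-1/8}$. This follows from the decay of the two-point function with exponent $1/4$ \cite{Wu} and Griffiths' inequality.
\item[(C2)] Gaussian domination \cite{FSS}: $\mu[\exp\sum_eh_e\nabla_e]\leq\exp\big(\sum_eh_e^2/(2J)\big)$ for every finitely supported real $h$.
\item[(C3)] For the critical random-cluster model with $q=2$, an annulus between the radii $n$ and $2n$ is not crossed by an open path with probability at least $c$, under any boundary conditions. The probabilities of an event in $B_n$ under any two boundary conditions on $B_{2n}$ differ by at most a factor $C$. See \cite{DHN,DST}.
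\end{enumerate}

\begin{lemma}\label{gradient}
For every boundary condition $\zeta$ we have $\Av_{e\subset B_n}|\gamma^\zeta_{B_{8n}}[\nabla_e]|\leq C/n$.
\end{lemma}
\begin{proof}
We first show that $\gamma^\zeta_{B_{8n}}(A)\leq C\mu(A)$ for every spin event $A$ in $B_n$. Let $\PP^\zeta$ be the Edwards--Sokal coupling of $\gamma^\zeta_{B_{8n}}$ with its bonds. Let $E$ be the event that no open path leads from $B_n$ to radius $2n$. Let $E'$ be the event that none leads from $B_{4n}$ to radius $8n$.

Condition on the spins in $B_n$. The bonds outside $B_n$ then have the random-cluster law with all prescribed sites wired together, conditioned on the decreasing event that no opposite spins are joined. By the FKG inequality and (C3), $E\cap E'$ has conditional probability at least $c$. Hence
\[ c\,\gamma^\zeta_{B_{8n}}(A)\leq\PP^\zeta(A\cap E\cap E'). \]
On $E$ the clusters meeting $B_n$ stay inside $B_{2n}$ and receive independent fair signs. So the probability of $A\cap E$ given the bonds is a function $\chi$ of the bonds in $B_{2n}$, and it is the same function in the coupling for $\mu$. On $E'$, given the clusters of the outer boundary, the remaining bonds have the free random-cluster law on a domain containing $B_{4n}$. By (C3) the conditional mean of $\chi$ is at most $C$ times its mean in infinite volume. The latter is at most $\mu(A)$, as required.

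The marginal $\alpha$ of $\gamma^\zeta_{B_{8n}}$ on $B_n$ thus has relative entropy at most $C$ with respect to that of $\mu$. The entropy inequality and (C2) give
\[ \sum_eh_e\,\alpha[\nabla_e]\leq C+\sum_e\frac{h_e^2}{2J}. \]
The choice $h_e=J\alpha[\nabla_e]$ yields $\sum_{e\subset B_n}\alpha[\nabla_e]^2\leq C$. Now apply Cauchy--Schwarz.
\end{proof}

Consider two laws that satisfy the Gibbs equations in a box of radius $R$ and differ at each site with probability at most $m$. They are at distance $O(mR)$, because only the boundary matters. Together with lemma \ref{gradient} this bounds the gradient by $O(m)$, which is the trivial bound. The next lemma supplies the missing factor.

\begin{lemma}\label{loggain}
Let $R\geq2$ and let $\alpha$ be a law on $B_{2R}$ with $\alpha=\alpha\gamma_{B_{2R-1}}$. Suppose that $\alpha$ can be coupled with $\mu$ so that each spin differs with probability at most $m$. Then the marginals of $\alpha$ and $\mu$ on $B_R$ are at distance at most $CmR/\log R$.
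\end{lemma}
\begin{proof}
For $k\leq2R$ let $v(k)$ be the distance of the marginals on $B_k$. It is nondecreasing in $k$. By the Gibbs equations it equals the distance of the marginals on the ring $B_k\setminus B_{k-1}$, which has $8k$ sites. In particular $v(2R)\leq16Rm$. We may assume $v(R)>0$.

Let $R<k\leq2R$. Couple the two ring marginals so that their Hamming distance $j$ has minimal mean. Then $\E j\leq8km$. By Kantorovich duality this minimum depends only on the difference of the two measures. We may therefore leave their common part in place, so that $\PP(j\geq1)=v(k)$.

Two boundary conditions differing at $j$ sites give Gibbs measures in $B_{k-1}$ whose ratio is at least $e^{-4Jj}$. By Jensen's inequality on the event $j\geq1$,
\[ v(k-1)\leq\E\big[1-e^{-4Jj}\big]\leq v(k)\Big(1-\exp\Big(-\frac{32Jkm}{v(k)}\Big)\Big). \]
If $v(R)\leq128JmR/\log R$, we are done. Otherwise the exponential is at least $R^{-1/2}$ for all these $k$, and then $v(R)\leq(1-R^{-1/2})^Rv(2R)\leq16Rm\,e^{-\sqrt R}$.
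\end{proof}

\begin{theorem}\label{critical}
For the nearest-neighbour hierarchy with $d=2$ and $\beta=\beta_c$, and for every $y\in\LL$, we have $\sup_\eta\Av_Tg_y\to0$ as $T\to\infty$.
\end{theorem}
\begin{proof}
Fix $n$, and put $R=8n+1$ and $k=2R-1$. Consider a position $(x,t)$ and either component, and move $x$ to the origin. Let $\alpha$ be the law of $\omega_t$ on $B_{2R}$. Put $\tilde\alpha=\alpha\gamma_{B_k}$, so that $\|\alpha-\tilde\alpha\|=\epsilon_k$.

With common noise, $\omega_t$ and a chain started from $\mu$ both lie between the chains started from $-1$ and $+1$. So they differ at a given site with probability at most $m_{t-1}\leq Cm_t$. Hence lemma \ref{loggain} applies to $\tilde\alpha$ with $m=Cm_t+\epsilon_k$. Since $\mu[\nabla_e]=0$, we have for $e\subset B_n$
\[ \tilde\alpha[\nabla_e]=\sum_\zeta(\tilde\alpha-\mu)(\zeta)\,\gamma^\zeta_{B_{8n}}[\nabla_e], \]
where $\zeta$ runs over the configurations of the ring $B_R\setminus B_{R-1}$. Lemmas \ref{gradient} and \ref{loggain} give
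\[ \Av_{e\subset B_n}|\alpha[\nabla_e]|\leq\frac{CmR}{\log R}\cdot\frac Cn+4\epsilon_k\leq\frac{Cm_t}{\log n}+C\epsilon_k . \]
For $t\leq T$ we have $m_t\geq cT^{-1/8}$, by lemma \ref{mt} and (C1). Divide by $m_t$, average over the positions, and use lemma \ref{local}. The difference $a_t(x+y;\eta)-a_t(x;\eta)$ is a sum of boundedly many terms $\E\nabla_e$, each of size at most $Cm_t$. Therefore
\[ \Av_Tg_y\leq\frac C{\log n}+C_nT^{1/8-1/2}+\frac{Cn}{T}. \]
Let $T\to\infty$ and then $n\to\infty$.
\end{proof}

\section{Solution Of The Hierarchical Game}

\subsection{From Shapley Vectors To Nash Equilibria}

\begin{lemma}\label{game}
Let $G$ be a social dilemma. For every hierarchy, ownership and position, and every $k\geq1$,
\[ \dft\leq C\,2^k\Delta+\max_i\PP(F_i\text{ depends on spins of more than $k$ deciders}\mid F_i\text{ alive}). \]
\end{lemma}
\begin{proof}
Given the orders, the moves are independent. So $\E u_j(s)$ is the multilinear extension of $u_j$ evaluated at the means $\E s_i$. On $[-1,1]^n$ we have $\partial_iW\geq\kappa>0$ and $|\partial_iu_j|\leq M$ for some constants $\kappa,M$. Hence
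\[ \frac{\partial\nu_\lambda}{\partial\,\E s_i}=\sum_j\phi^{(j)}_\lambda\partial_iu_j\geq\kappa\phi^{(i)}_\lambda-M\sum_j|\phi^{(j)}_\lambda-\phi^{(i)}_\lambda|. \]
Fix $i$, and let $Q$ be the set of deciders for which the right side is not positive. Summing over $Q$ gives $\sum_{\lambda\in Q}\phi^{(i)}_\lambda\leq nM\Delta/\kappa$.

For $\lambda\notin Q$ we have $\phi^{(i)}_\lambda>0$. By lemma \ref{simple}(ii), every strategy of $\lambda$ that orders $-1$ to $i$ is strictly dominated by the same strategy with this order reversed. So in every equilibrium $\E s_i\geq a_t(x+x_i;\eta_{\Lambda\setminus Q})$, that is,
\[ \frac12\Big(1-\frac{\E s_i}{m_t}\Big)\leq\PP\big(F_i(\eta_{\Lambda\setminus Q})=-1\mid F_i\text{ alive}\big). \]
Suppose that $F_i$ is alive, involves at most $k$ deciders, and has $F_i(\eta_{\Lambda\setminus Q})=-1$. In a random order of the deciders involved, those in $Q$ come last with probability at least $2^{-k}$. The pivotal decider then lies in $Q$. So $Q$ has Shapley value at least $2^{-k}$ in the simple game of $F_i$. By lemma \ref{simple}(i), such $F_i$ have conditional probability at most $2^k\sum_{\lambda\in Q}\phi^{(i)}_\lambda$.
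\end{proof}

\begin{theorem}[Depth Forces Cooperation]\label{main}
Let $G$ be a social dilemma.
\begin{enumerate}
\item[(a)] Suppose the influence is weak, as it is for every reciprocal hierarchy with $\beta<\beta_c$. Then $\dft(x,t)\to0$ as $t\to\infty$, uniformly in $x$ and in all ownerships with any number of deciders.
\item[(b)] Suppose the hierarchy is reciprocal with $\beta>\beta_c$, or nearest-neighbour with $d=2$ and $\beta=\beta_c$. Then for every $k$ we have $\Av_T\dft\to0$ as $T\to\infty$, uniformly in all ownerships with at most $k$ deciders.
\item[(c)] Suppose the hierarchy is nearest-neighbour with $d=2$ and $\beta>\beta_c$. Then $\frac1T\sum_{t=1}^T\dft(x,t)\to0$, uniformly in $x$ and in all ownerships with at most $k$ deciders.
\end{enumerate}
The same statements hold for $\Delta$ in place of $\dft$.
\end{theorem}
\begin{proof}
Part (a) follows from theorem \ref{weak} and lemmas \ref{mt} and \ref{game}, by letting first $t\to\infty$ and then $k\to\infty$. If $|\Lambda|\leq k$, lemma \ref{game} gives $\dft\leq C2^k\Delta$. A Shapley value is an average of marginal contributions, so
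\[ \Delta\leq2k\max_{i,j,K}|z_i(K)-z_j(K)|. \]
Here $2|z_i(K)-z_j(K)|$ equals $g_{x_j-x_i}(x+x_i,t)$ for $\eta=\eta_K$, and there are at most $n^22^k$ such terms. So (b) and (c) follow from theorems \ref{ordered} and \ref{critical}.
\end{proof}

\begin{remark}
The discrepancy does not depend on the payoffs. For an arbitrary game $G$, the function $\nu_\lambda-\phi^{(1)}_\lambda\E W$ varies by at most $Cm_t\Delta$ over all strategy profiles. So under the same hypotheses $\Gamma$, rescaled by $m_t$, approaches a game of common interest.
\end{remark}

\subsection{Example: The Prisoner's Dilemma}

Let $0<\theta<1$, and let $G$ have the payoffs $u_1=s_2-\theta s_1$ and $u_2=s_1-\theta s_2$. The matrix used in \cite{KL} is the case $\theta=\frac12$, multiplied by $2$. The total payoff is $W=(1-\theta)(s_1+s_2)$.

\begin{example}
The nearest-neighbour hierarchy with $d=1$ is a directed two-dimensional square lattice. The mean of a vote is $\tanh\beta$ times the average of its two predecessors. Hence $a_t(x;\eta)=(\tanh\beta)^t\,\E\eta(x+S_t)$ for a simple random walk $S_t$, and
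\[ \phi^{(i)}_\lambda=\PP(x+x_i+S_t\in V_\lambda). \]
This does not depend on $\beta$, so the phase transition predicted in \cite{KL} does not occur in this hierarchy. Ownership by two half-lines shows that the rate $t^{-1/2}$ in theorem \ref{weak} cannot be improved.
\end{example}

\begin{example}
For the nearest-neighbour hierarchy with $d=2$, theorem \ref{main} covers every coupling. With boundedly many deciders, the total payoff in all equilibria converges, on average over the positions, to
\[ 2(1-\theta)\,m^*=2(1-\theta)\,\big(1-\sinh^{-4}(2J)\big)_+^{1/8}, \]
by lemma \ref{mt} and the Onsager--Yang formula \cite{FV}. So the value of the game is singular at $\beta_c$, while the equilibria are asymptotically cooperative on both sides and at $\beta_c$.
\end{example}

\begin{lemma}\label{pd}
Let $\lambda_1$ own $\{\eta=1\}$ and $\lambda_2$ own $\{\eta=-1\}$. Suppose that
\[ \delta:=\frac{a_t(x+x_1;\eta)-a_t(x+x_2;\eta)}{2m_t}>1-\theta . \]
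Then it is a dominant strategy for $\lambda_i$ to order executive $i$ to defect and the other executive to cooperate. Every equilibrium has total payoff $-2(1-\theta)\delta m_t<0$, and $\dft>\frac12$.
\end{lemma}
\begin{proof}
By symmetry $\phi^{(i)}_{\lambda_1}=\frac12+a_t(x+x_i;\eta)/(2m_t)$. Hence $\phi^{(1)}_{\lambda_1}-\phi^{(2)}_{\lambda_1}=\phi^{(2)}_{\lambda_2}-\phi^{(1)}_{\lambda_2}=\delta$. The payoffs are
\[ \nu_\lambda=\big(\phi^{(2)}_\lambda-\theta\phi^{(1)}_\lambda\big)\E s_1+\big(\phi^{(1)}_\lambda-\theta\phi^{(2)}_\lambda\big)\E s_2 . \]
For $\lambda_1$ the first coefficient is $(1-\theta)\phi^{(1)}_{\lambda_1}-\delta<0$ and the second is positive. For $\lambda_2$ the signs are reversed. By lemma \ref{simple}(ii), every equilibrium has $\E s_1=-a_t(x+x_1;\eta)$ and $\E s_2=a_t(x+x_2;\eta)$.
\end{proof}

Let $e_1,\dots,e_d$ be the standard basis. Let $m^*_{d-1}(J)$ be the spontaneous magnetization of the nearest-neighbour Ising model on $\Z^{d-1}$. For $d\geq3$ it tends to $1$ as $J\to\infty$.

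\begin{theorem}[Phase Transitions To Defection]\label{defect}
Let $G$ be the prisoner's dilemma above. In both of the following hierarchies, theorem \ref{main}(a) applies for small $\beta$.
\begin{enumerate}
\item[(a)] Take the nearest-neighbour hierarchy with $d\geq3$, and $x_1=0$, $x_2=e_1-e_d$. For every $J$ with $m^*_{d-1}(J)>1-\theta$ there is an ownership with two deciders such that $\dft(0,t)>\frac12$ for all large $t$.
\item[(b)] Take $d=2$ with weight $\frac27$ on each of $0,2e_1,e_2$ and weight $\frac17$ on $e_1$, and $x_1=0$, $x_2=e_1$. Let two deciders own the sites with even and with odd first coordinate, respectively. For large $\beta$ we have $\dft(x,t)>\frac12$ at every position.
\end{enumerate}
\end{theorem}
\begin{proof}
By (B1), $q_{k+1}\leq\E|S(Y_1)|\,q_k\leq|N|\tanh(\beta)\,q_k$. So the influence is weak for small $\beta$.

(a) By van Beijeren's inequality \cite{vB}, see also \cite{FV}, there is a Gibbs measure $\mu$ on $\Z^d$ whose magnetization is at least $m^*_{d-1}(J)$ at all sites with last coordinate $0$, and at most $-m^*_{d-1}(J)$ at all sites with last coordinate $-1$. Draw $\eta$ from $\mu$. For an even site $u$, the functions $a_1(u;\eta),a_2(u;\eta),\dots$ arise from $\eta(u)$ by conditioning under $\mu$ alternately on the odd and on the even spins.

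Alternating conditional expectations of a square-integrable variable converge almost surely \cite{BC}. Since the variables are bounded and keep their mean, $\lim_t\big(a_t(x_1;\eta)-a_t(x_2;\eta)\big)$ has mean at least $2m^*_{d-1}(J)$. Choose an $\eta$ for which the limit exists and is at least this large. As $m_t\leq1$, lemma \ref{pd} applies for all large $t$.

(b) If $|\xi_{x,t}|<\beta/7$, the vote at $(x,t)$ is the majority of the previous spins at $x$, $x+2e_1$ and $x+e_2$. On each of the two ownership classes this is Toom's rule. Toom's theorem \cite{Toom} says the following. Start this rule from $+1$, and set each vertex to $-1$ independently with probability $p$. Then the probability of a spin $-1$ tends to $0$ with $p$, uniformly in the position.

Let $\eta$ be $+1$ on one class and $-1$ on the other, and put $p=\PP(|\xi_{x,t}|\geq\beta/7)$. By monotonicity and symmetry, $\eta(x)\,a_t(x;\eta)\to1$ as $\beta\to\infty$, uniformly in $(x,t)$. So for large $\beta$ lemma \ref{pd} applies at every position, after exchanging the deciders where necessary.
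\end{proof}

\section{Open Questions}

\begin{question}
Does theorem \ref{main}(b) hold at $\beta_c$ for all reciprocal hierarchies, in particular for $d\geq3$? Our proof balances a boundary of length $n$ against a gradient of size $1/n$, which is special to the plane.
\end{question}
\begin{question}
For $\beta\geq\beta_c$ we have bounded the number of deciders. Do the Shapley vectors still merge in a reciprocal hierarchy if every top vertex is a decider of its own?
\end{question}
\begin{question}
For the weights in theorem \ref{defect}(b), is there a single coupling that separates cooperation from defection, and does it depend on $\theta$?
\end{question}

\end{document}
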